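# Calibrating Any Number of Data-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Sun and Yurochkin robustify empirical constraints so that each holds in the population with limiting probability $1-\alpha$. Under their assumptions, $K$ uncorrelated constraints hold together with probability $(1-\alpha)^K$. These assumptions force $K$ to be at most the number $d$ of parameters, and we ask what happens beyond that point. The decay stops: the probability is at least $(1-\alpha)^d$ for every $K$, and the number of violated constraints is dominated by a negative binomial law free of $K$. For convex problems we prove a finite-sample version that allows exponentially many constraints. Correlation, even nonnegative correlation, can bring the exponential decay back when $d=3$. For convex problems, one step of random sampling then restores a guarantee free of $K$, with a margin of optimal order.

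## 1 Motivation

Small models are often asked to meet long lists of requirements.

**Group fairness.** A scoring rule with five tunable coefficients may have to perform acceptably on each of a hundred demographic groups.

**Service levels.** A stocking policy with a few parameters may have to limit the expected shortage at every store in a chain.

Both tasks have the form
$$
\min_{\theta\in\Theta}\ F(\theta)=\mathbb E f(\theta;Z)\quad\text{subject to}\quad G_k(\theta)=\mathbb E g_k(\theta;Z)\le0,\quad k=1,\dots,K, \tag{1}
$$
where $\Theta\subset\mathbb R^d$ is compact. Given $n$ IID observations with empirical law $\widehat P_n$, Xue, Sun and Yurochkin [1] take $\widehat\theta_n$ to minimize the empirical objective $\widehat F$ subject to
$$
\widehat R_k(\theta):=\sup\big\{\mathbb E_Q\, g_k(\theta;Z):\chi^2(Q\|\widehat P_n)\le r^2/n\big\}\le0,\quad k=1,\dots,K. \tag{2}
$$
We call $r\ge0$ the radius and write
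$$
\alpha=1-\Phi(r),\qquad N(\theta)=\#\{k:G_k(\theta)>0\}.
$$

For uncorrelated constraints, [1] gives $\mathbb P\{N(\widehat\theta_n)=0\}\to(1-\alpha)^K$, and concludes that joint satisfaction becomes exponentially unlikely as constraints are added. That result assumes a unique multiplier vector with positive entries. The constraint gradients must then be linearly independent, because a small multiple of any linear dependence could be added to the multiplier. So the formula covers only $K\le d$.

This leaves a question. *Is there a radius, depending only on $d$ and a target probability $1-\delta$, that works for any number of constraints?* The answer has three parts.

1. **Uncorrelated constraints: yes.** The smallest such radius is $\Phi^{-1}((1-\delta)^{1/d})$. This is Šidák's correction for $d$ comparisons instead of $K$.
2. **Correlated constraints: not for (2), once $d=3$.** Even with nonnegative correlations, the satisfaction probability can be about $(1-\alpha)^{K/2}$ or lower.
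3. **After randomization: yes.** For convex problems with arbitrary dependence, a margin with $r^2$ of order $d+\log(1/\delta)$ suffices. No method achieves a smaller order.

Section 2 treats uncorrelated constraints and Section 3 treats correlated ones. Section 4 applies the results to fairness, and Section 5 discusses their limits. Proofs are in the appendices.

### 1.1 Related work

The closest work is [1], which builds on Lam [2]. Feasibility guarantees for sample average approximation usually take a union bound over the constraints or over a net of $\Theta$ [3, 4], so their margins grow with $K$ or with the size of the net. Moment selection [5] reduces the count to the nearly active constraints, of which there may still be many. The intersection–union principle [6] avoids multiplicity for a fixed $\theta$, but does not apply to a $\theta$ selected with the same data.

The dimension is known to control violations when constraints are *subsampled*, through work of Clarkson [7], Gärtner and Welzl [8], and Campi and Garatti [9]. There, each constraint is either imposed exactly or omitted. Here every constraint is imposed with an estimation error. Our main idea is a coupling that connects the two settings. Lemma 2.4 extends the subsampling bounds from omitted constraints to arbitrarily relaxed ones. Its counting identity and its perturbation step follow ideas in [7–9].

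Proposition 2.1 is a perturbation result of a familiar type [10], included for completeness. Section 3.1 uses two known ideas about Gibbs distributions: comparison with a distribution-dependent prior [11], and near-optimality of log-concave samples [12].

## 2 Uncorrelated constraints

At most $d$ constraints determine the solution of a convex program, which suggests a union bound over those $d$. That argument is invalid. The data select the $d$ constraints, and the solution can also violate others. Theorem 3.2 shows that its conclusion is false in general.

Let $\theta^\star$ solve (1), and let $J\ne\varnothing$ be the set of constraints active there. Let $V$ be the span of their gradients and $p=\dim V\le d$. Our standing assumptions are the following.

1. **Smoothness:** near $\theta^\star$, the functions $f,g_k$ are twice continuously differentiable in $\theta$. They and these derivatives have a square-integrable envelope. For $k\in J$, $\sigma_k^2:=\operatorname{Var}g_k(\theta^\star;Z)>0$.
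2. **Constraint qualification:** $\theta^\star$ is interior to $\Theta$, and some $x_0$ has $\nabla G_k(\theta^\star)^\top x_0<0$ for all $k\in J$.
3. **Strict complementarity:** for every Lagrange multiplier $\lambda$, the gradients with $\lambda_k>0$ span $V$.
4. **Positive definiteness:** for every multiplier, the Hessian of the Lagrangian is positive definite on $V^\perp$.

As in [1], we take $\widehat\theta_n$ to be a solution converging to $\theta^\star$ in probability. Assumptions 2–4 follow from those of [1], but allow any number of active constraints. Convexity is not required.

Put $c=\nabla F(\theta^\star)$ and $a_k=\nabla G_k(\theta^\star)/\sigma_k$. Let $W$ be centered Gaussian with the correlation matrix of $(g_k(\theta^\star;Z))_{k\in J}$ as its covariance. Define
$$
x(w)=\arg\min\{c^\top x:\ x\in V,\ a_k^\top x+w_k+r\le0\text{ for }k\in J\}. \tag{3}
$$

**Proposition 2.1.** *Under the standing assumptions, (3) has a unique solution for every $w$, and*
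$$
\big(\sqrt n\,G_k(\widehat\theta_n)/\sigma_k\big)_{k\in J}\ \xrightarrow{d}\ \big(a_k^\top x(W)\big)_{k\in J}.
$$

When $|J|>p$, this limit is generally not Gaussian, and it depends on the unknown gradients. Its number of positive coordinates nevertheless obeys a universal bound. Let $\mathrm{NB}(d,q)$ be the number of failures before the $d$th success in independent trials with failure probability $q$.

**Theorem 2.2.** *Under the standing assumptions, suppose that the variables $g_k(\theta^\star;Z)$, $k\in J$, are uncorrelated. Then for every integer $j\ge0$,*
$$
\liminf_{n\to\infty}\mathbb P\{N(\widehat\theta_n)\le j\}\ \ge\ \mathbb P\{\mathrm{NB}(p,\alpha)\le j\}.
$$
*In particular, $\liminf_n\mathbb P\{N(\widehat\theta_n)=0\}\ge(1-\alpha)^d$.*

**Corollary 2.3.** *Let $0<\delta\le1/2$. The smallest radius giving $\liminf_n\mathbb P\{N(\widehat\theta_n)=0\}\ge1-\delta$ on all $d$-dimensional problems covered by Theorem 2.2 is $r=\Phi^{-1}((1-\delta)^{1/d})$.*

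This radius is applied to every constraint. The user needs no estimate of the active set, the gradients or the variances. The theorem rests on the following lemma.

**Lemma 2.4.** *Let $F$ be continuous and convex on a compact convex set $U\subset\mathbb R^d$. Let $T_k\subset T_k'$, $k=1,\dots,K$, be closed convex sets with $U\cap\bigcap_kT_k\ne\varnothing$. Independently for each $k$, let $S_k=T_k'$ with probability $q_k\le q<1$, and let $S_k=T_k$ otherwise. Let $x$ be the minimizer of least norm of $F$ on $U\cap\bigcap_kS_k$. Then $\#\{k:x\notin T_k\}$ is stochastically dominated by $\mathrm{NB}(d,q)$.*

To apply it, we generate each estimated constraint in two stages. First we draw a version conditioned to be conservative and a version conditioned not to be. Then we toss a coin to choose between them. The solution of the all-conservative problem is determined by at most $d$ constraints, and these are identified *before* the coins are tossed. If their coins all fall on the conservative side, relaxing the other constraints does not move the solution.

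### 2.1 Finite samples and exponentially many constraints

Theorem 2.2 fixes the problem as $n$ grows, so it sees only exactly active constraints. The next result also covers nearly active ones. It needs neither differentiability nor strict complementarity. We assume:

1. **Separate samples:** constraint $k$ is formed as in (2) from its own IID sample of size $n_k\ge n$. The samples are independent and may have different laws. The objective $F$ is known.
2. **Convexity:** $\Theta$ is convex with diameter at most 1. The functions $F$ and $g_k(\cdot;z)$ are convex and $L$-Lipschitz, and $|g_k|\le1$.
3. **Slater point and growth:** some $\theta_0\in\Theta$ has $\max_kG_k(\theta_0)\le-\gamma<0$. For some $\mu>0$, every feasible $\theta$ has $F(\theta)\ge F(\theta^\star)+\mu\|\theta-\theta^\star\|^2$.
4. **Variance:** $\sigma_k\ge\sigma>0$ for all $k$.

Here $\widehat\theta_n$ is the minimizer of least norm of $F$ under the robust constraints. An infeasible program counts as $N=\infty$.

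**Theorem 2.5.** *There is $C=C(L,\gamma,\mu,\sigma)$ with the following property. Put*
$$
\ell=d+r^2+\log(Kn),\qquad q=\alpha+C(\ell^3/n)^{1/4}.
$$
*If $q<1$, then for every integer $j\ge0$,*
$$
\mathbb P\{N(\widehat\theta_n)\le j\}\ \ge\ (1-1/n)\,\mathbb P\{\mathrm{NB}(d,q)\le j\}.
$$

For fixed $d$, the radius in Corollary 2.3 is therefore asymptotically valid, uniformly over this class, whenever $\log K=o(n^{1/3})$. By conditioning, the theorem also applies to an objective estimated from independent data, provided that the assumptions hold for the estimated objective.

## 3 Correlated constraints

Two kinds of dependence preserve a bound free of $K$.

**Theorem 3.1.** *Under the standing assumptions:*

*(a) Suppose that the active constraints split into blocks of size at most $s$, with zero correlations between blocks and nonnegative correlations within them. Then $\liminf_n\mathbb P\{N(\widehat\theta_n)=0\}\ge(1-\alpha)^{sp}$.*

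*(b) If $p\le2$, then $\liminf_n\mathbb P\{N(\widehat\theta_n)=0\}\ge1-p\alpha$ for arbitrary correlations.*

In three dimensions, the errors in one family of constraints can steer the solution toward the most optimistic member of another family.

**Theorem 3.2.** *Let $m\ge2$, $r\ge0$ and $\eta>0$. Let $(X,X')\in\mathbb R^m\times\mathbb R^m$ be centered Gaussian with unit variances, and suppose that $I=\arg\max_kX_k$ is almost surely unique. There is a linear problem with $d=3$ and $K=2m$ that satisfies the standing assumptions, has $W\overset d=(X,X')$, and obeys*
$$
\limsup_{n\to\infty}\mathbb P\{N(\widehat\theta_n)=0\}\le\mathbb P\{X_I'\ge-r\}+\eta .
$$

**Corollary 3.3.** *Let $d=3$ and let $K\ge4$ be even.*

*(a) Over problems with nonnegative correlations, the infimum of $\limsup_n\mathbb P\{N(\widehat\theta_n)=0\}$ is at most $(1-\alpha)^{K/2}$.*

*(b) Fix $0<\kappa'<\kappa\le1$. Over problems whose constraints form independent pairs with correlation $-\kappa$, the same infimum tends to zero as $K\to\infty$ whenever $r\le\kappa'\sqrt{2\log K}$.*

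Thus the restrictions on block size, sign and dimension in Theorem 3.1 are all needed. By (a), method (2) requires $r^2\ge(2-o(1))\log K$ in the worst case, which matches Bonferroni's correction. This reverses the situation in [1], where Slepian's inequality makes zero correlation the worst of all nonnegative correlations.

### 3.1 A randomized method for arbitrary dependence

Let $\Theta$ be compact and convex. Let $F$ be known, and let $F$ and all $g_k(\cdot;z)$ be continuous and convex. Assume one of the following:

- **(B)** $|g_k|\le1$ for all $k$.
- **(G)** The errors $g_k(\theta;Z)-G_k(\theta)$ do not depend on $\theta$, and are jointly Gaussian with variances at most 1.

Let $\widehat G_k$ and $\widehat G_k'$ be empirical means from two independent samples of size $n$.

> **Algorithm 1** (inputs $r,\beta>0$)
>
> 1. Compute $\widehat s=\min\{F(\theta):\theta\in\Theta,\ \max_k\widehat G_k(\theta)+r/\sqrt n\le0\}$. If this program is infeasible, report that and stop.
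> 2. Return $\widetilde\theta$ drawn from $\{\theta\in\Theta:F(\theta)\le\widehat s\}$ with density proportional to $\exp\{-\beta\sqrt n\max_k\widehat G_k'(\theta)\}$.

The density is log-concave, and is taken with respect to Lebesgue measure on the affine hull of the set. By construction, step 2 never raises the cost above $\widehat s$.

**Theorem 3.4.** *Let $0<\delta\le1/2$.*

*(a) With $\beta=\sqrt{d+\log(4/\delta)}$ and $r=11\beta$, the probability that Algorithm 1 returns a point violating some constraint is at most $\delta$, for every $n$ and $K$.*

*(b) Fix $d\ge2$ and $r$. Suppose that a rule based on the $2n$ observations returns a point of cost at most $\widehat s$ whenever step 1 is feasible. Suppose also that, for all large $n$ and all problems of type (G), it returns an infeasible point with probability at most $\delta$. Then $8r^2$ is at least the $1-\delta$ quantile of $\chi^2_{d-1}$.*

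That quantile has order $d+\log(1/\delta)$, so the two parts match up to a constant. Part (a) involves no Lipschitz constant, diameter or Slater margin.

## 4 Application to fair machine learning

Let $h_\theta(X)$, smooth in $\theta$, be the probability that a classifier predicts the advantaged label. Let $\mathrm{TPR}_k(\theta)=\mathbb E[h_\theta(X)\mid A=k,Y=1]$. For $\varepsilon>0$, the $\varepsilon$-equality of opportunity criterion requires any two of these rates to differ by at most $\varepsilon$.

Written pairwise, the constraints are correlated. One extra parameter removes the correlation. The criterion holds exactly when some $t$ satisfies $t\le\mathrm{TPR}_k(\theta)\le t+\varepsilon$ for all $k$. With $I_k=\mathbf 1\{A=k,Y=1\}$, use the constraint functions
$$
g_k^-=I_k\,(t-h_\theta(X)),\qquad g_k^+=I_k\,(h_\theta(X)-t-\varepsilon).
$$
At most one constraint per group is active. Active constraint functions have mean zero and disjoint supports, so they are uncorrelated.

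If the problem in $(\theta,t)$ satisfies the standing assumptions, Theorem 2.2 shows that the fitted classifier is fair with asymptotic probability at least $(1-\alpha)^{d+1}$, however many groups there are. With five parameters, a hundred groups and a 95% target, $r\approx2.39$ suffices. Šidák's correction over the groups would use $r\approx3.28$.

## 5 Summary and discussion

For uncorrelated constraints, the radius needed for joint satisfaction is governed by the number of parameters. For correlated constraints, method (2) may have to correct for all $K$, while on convex problems a randomized solution need not.

Our guarantees are worst-case lower bounds, and an individual problem may satisfy its constraints more often. The objective value can still depend on $K$ when the radius does not. Rate constraints with hard thresholds are not covered. Finally, Theorem 2.2 lets the objective and the constraints share data, but our finite-sample results do not. A finite-sample bound for that case is left open.

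## Appendix A. Proof of Proposition 2.1

Let $\widehat G_k(\theta)$ and $\widehat\sigma_k(\theta)$ be the empirical mean and standard deviation of $g_k(\theta;Z)$. Cauchy–Schwarz gives
$$
\widehat G_k\le\widehat R_k\le\widehat G_k+r\widehat\sigma_k/\sqrt n. \tag{4}
$$
The upper bound is attained when $r\max_i|g_k(\theta;Z_i)-\widehat G_k|\le\sqrt n\,\widehat\sigma_k$, because the extremal weights are then nonnegative. In this appendix we rescale so that $\sigma_k=1$ for $k\in J$.

**The linear program.** By assumption 2, program (3) is feasible, and the multiplier set $\Lambda=\{\lambda\ge0:c+\sum_{k\in J}\lambda_ka_k=0\}$ is a nonempty bounded polytope. By duality, (3) has a solution, with value $\max_{\lambda\in\Lambda}\sum_k\lambda_k(w_k+r)$. Take a maximizing vertex $\lambda$. Constraints in its support are active at every solution, and their gradients span $V$. So the solution is unique.

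Let $\Pi$ be the orthogonal projection onto $V$. For $y\in\mathbb R^d$ and $\epsilon\ge0$, we claim that
$$
\max_{k\in J}(a_k^\top y+w_k+r)\le\epsilon\ \text{ and }\ c^\top y\le c^\top x(w)+\epsilon
\quad\Longrightarrow\quad\|\Pi y-x(w)\|\le C\epsilon. \tag{5}
$$
On the support of $\lambda$, the numbers $a_k^\top(y-x(w))$ are at most $\epsilon$, and their $\lambda$-weighted sum is at least $-\epsilon$. Each is therefore $O(\epsilon)$, which proves (5). The constant is uniform in $w$ because $\Lambda$ has finitely many vertices. Since the optimal value is Lipschitz in $w$, (5) also shows that $x(\cdot)$ is Lipschitz.

**Expansion.** Put $W_{nk}=\sqrt n\,\widehat G_k(\theta^\star)$ and $x_n=x(W_n)$. Then $x_n\to x(W)$ in distribution.

The largest sampled value of the envelope is $o_p(\sqrt n)$. Hence, with probability tending to one, the upper bound in (4) is attained throughout a neighborhood of $\theta^\star$ for all $k\in J$. Apply Taylor's theorem, the central limit theorem to the gradients, and the uniform law of large numbers to the Hessians and variances. For any random $h=o_p(1)$, this gives
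$$
\begin{aligned}
\widehat F(\theta^\star+h)-\widehat F(\theta^\star)&=c^\top h+\tfrac12h^\top\nabla^2F(\theta^\star)h+e,\\
\widehat R_k(\theta^\star+h)&=(W_{nk}+r)/\sqrt n+a_k^\top h+\tfrac12h^\top\nabla^2G_k(\theta^\star)h+e,
\end{aligned}
$$
where each $e$ is $o_p(n^{-1/2}+\|h\|^2)$. Constraints outside $J$ hold strictly near $\theta^\star$ with probability tending to one.

For each $\epsilon>0$, the point $\theta^\star+(x_n+\epsilon x_0)/\sqrt n$ therefore satisfies (2) with probability tending to one. Now take $h=\widehat\theta_n-\theta^\star$. Optimality and feasibility give
$$
\begin{aligned}
c^\top h+\tfrac12h^\top\nabla^2F(\theta^\star)h&\le c^\top x_n/\sqrt n+e,\\
(W_{nk}+r)/\sqrt n+a_k^\top h+\tfrac12h^\top\nabla^2G_k(\theta^\star)h&\le e.
\end{aligned} \tag{6}
$$
By (5),
$$
\|\sqrt n\,\Pi h-x_n\|\le o_p(1)+O_p(\sqrt n\|h\|^2). \tag{7}
$$

Add the inequalities in (6), weighting the constraints by an optimal dual vertex for $W_n$. The linear and constant terms cancel, leaving $h^\top Hh\le e$, where $H$ is the corresponding Lagrangian Hessian. Assumption 4 gives $h^\top Hh\ge c_0\|h\|^2-C\|\Pi h\|^2$ with $c_0>0$, uniformly over the vertices. By (7), $\|\Pi h\|^2=O_p(n^{-1}+\|h\|^4)$. It follows that $\|h\|^2=o_p(n^{-1/2})$.

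Now (7) and Taylor's theorem give $\sqrt n\,G_k(\widehat\theta_n)=a_k^\top x_n+o_p(1)$. ∎

## Appendix B. Proof of Lemma 2.4

**Reductions.** The case $q=0$ is trivial. Otherwise we may assume that $q_k=q$ for all $k$: independently replace $T_k'$ by $T_k$ with probability $1-q_k/q$, and condition on these replacements. There are now $2^K$ outcomes.

We may assume that $F$ is strictly convex. In each outcome, the minimizer of $F+\epsilon\|\cdot\|^2$ converges to $x$ as $\epsilon\downarrow0$. Since the $T_k$ are closed, a small enough $\epsilon$ does not decrease the count in any outcome.

Next replace $T_k'$ by its closed $\epsilon$-neighborhood, and $T_k$ by its closed $\epsilon_k$-neighborhood, where $0<\epsilon_k<\epsilon$. By compactness and uniqueness, the solutions converge to the original ones as $\epsilon\downarrow0$, uniformly in the $\epsilon_k$. Again a small enough $\epsilon$ decreases no count. We now have $T_k\subset\operatorname{int}T_k'$.

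Let $x_{-k}$ be the solution with constraint $k$ deleted. It does not depend on $\epsilon_k$. So for almost every choice of $(\epsilon_k)$,
$$
x_{-k}\notin\partial T_k\quad\text{for every }k\text{ and every outcome}. \tag{8}
$$
Fix such a choice.

**A partition of the outcomes.** For an outcome with solution $x$, let
$$
B(x)=\{k:x\in\partial T_k\},\qquad O(x)=\{k:x\notin T_k\}.
$$
If $k\in O(x)$, then $S_k=T_k'$. If $k\in B(x)$, then $x\ne x_{-k}$ by (8), so $F(x_{-k})<F(x)$. In this case $S_k=T_k$. Otherwise $x$ would be interior to $S_k$, and by convexity deleting the constraint would not change the solution.

We claim that $|B(x)|\le d$. If not, apply Radon's theorem to $x$ and $d+1$ of the points $x_{-k}$ with $k\in B(x)$. They split into two parts whose convex hulls share a point $y$. For each $k$, one part omits $x_{-k}$, so $y\in S_k$. One part omits $x$, so $F(y)<F(x)$. This contradicts optimality.

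Conversely, take any outcome that uses $T_k$ on $B(x)$ and $T_k'$ on $O(x)$. Both versions of every remaining constraint contain $x$ in their interior. The feasible set near $x$ is thus unchanged, and the solution is again $x$. Hence the solution $x$ has probability exactly $(1-q)^{|B(x)|}q^{|O(x)|}$. These probabilities sum to one for every $q\in(0,1)$.

**Counting.** The probability that the count is at most $j$ is the polynomial
$$
P(q)=\sum_{x:\,|O(x)|\le j}(1-q)^{|B(x)|}q^{|O(x)|}.
$$
Each term has degree at most $d+j$. Multiplying the terms by suitable powers of $q+(1-q)$ gives
$$
P(q)=\sum_{i=0}^{d+j}b_i\,q^i(1-q)^{d+j-i},\qquad b_i\ge0.
$$
The polynomial $1-P(q)$ is the corresponding sum over $|O(x)|>j$, so it is divisible by $q^{j+1}$. Its coefficients in the same basis are $\binom{d+j}i-b_i$, and these must therefore vanish for $i\le j$. Dropping the terms with $i>j$ gives
$$
P(q)\ge\mathbb P\{\mathrm{Bin}(d+j,q)\le j\}=\mathbb P\{\mathrm{NB}(d,q)\le j\}.\qquad∎
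$$

## Appendix C. Proofs of Theorems 2.2 and 3.1 and Corollary 2.3

Consider the setting of Theorem 3.1(a). Theorem 2.2 corresponds to $s=1$. The blocks $W_b$ of $W$ are independent. Let $E_b=\{W_k>-r\text{ for all }k\in b\}$.

Pitt's theorem [13] says that bounded increasing functions of a Gaussian vector with nonnegative correlations have nonnegative covariance. Since $E_b$ is increasing, $\mathbb P(E_b)\ge(1-\alpha)^s$. Also,
$$
\mathbb E[\phi(W_b)\mid E_b^c]\le\mathbb E[\phi(W_b)\mid E_b]
$$
for every bounded increasing $\phi$. By Strassen's theorem [14], two laws ordered in this way have a coupling with $W_b^-\le W_b^+$ coordinatewise. For $s=1$, every coupling has this property.

Draw these pairs independently across blocks. Generate $W_b$ by choosing $W_b^-$ with probability $\mathbb P(E_b^c)$ and $W_b^+$ otherwise, using independent coins. Condition on the pairs and define
$$
T_b=\{x\in V:a_k^\top x+W_k^++r\le0\text{ for all }k\in b\}.
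$$
Define $T_b'\supset T_b$ in the same way from $W_b^-$.

Apply Lemma 2.4 in $V$, with objective $c^\top x$ and with $U$ a ball containing the solutions for all coin outcomes. If $x\in T_b$, then $a_k^\top x<0$ for all $k\in b$. So the number of blocks containing a $k$ with $a_k^\top x(W)\ge0$ is dominated by $\mathrm{NB}(p,1-(1-\alpha)^s)$.

The set of vectors in $\mathbb R^J$ with a nonnegative coordinate in at most $j$ blocks is open. Constraints outside $J$ hold with probability tending to one. Proposition 2.1 and the portmanteau theorem now prove Theorems 2.2 and 3.1(a).

For Theorem 3.1(b), assumption 2 shows that the $a_k$ are nonzero and generate a pointed cone. When $p\le2$, some $p$ of them generate it. With probability at least $1-p\alpha$, all $p$ of these have $W_k>-r$. Then $a_k^\top x(W)<0$ for the generators, and hence for all $k\in J$. Conclude as before.

For Corollary 2.3, sufficiency follows from Theorem 2.2. For necessity, take a problem with $K=|J|=p=d$. Then $a_k^\top x(W)=-(W_k+r)$ for every $k$, and the limiting probability equals $\Phi(r)^d$. ∎

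## Appendix D. Proof of Theorem 2.5

All constants depend only on $L,\gamma,\mu,\sigma$. By enlarging the constant in the theorem, we may assume that $\ell^3/n$ is as small as needed.

Put $\xi_k=\sqrt{n_k}(\widehat G_k-G_k)$. By Hoeffding's lemma, its increments are sub-Gaussian at scale $L\|\theta-\theta'\|$. Dudley's tail inequality [15, Theorem 8.1.6] then bounds its oscillation on any fixed subset of a ball of radius $\tau$ by $C\tau(\sqrt d+u)$, with probability at least $1-2e^{-u^2}$.

For a constant $C_1$, define
$$
t=(C_1+1)\sqrt{\ell/n},\qquad \tau=\frac t\gamma+\sqrt{\frac{2Lt}{\gamma\mu}},\qquad U=\{\theta\in\Theta:\|\theta-\theta^\star\|\le\tau\}.
$$
Let $E_k$ be the event that
$$
\sup_\Theta|\xi_k|\le C_1\sqrt\ell,\qquad \sup_U|\xi_k-\xi_k(\theta^\star)|\le C_1\tau\sqrt\ell,\qquad|\widehat\sigma_k(\theta^\star)-\sigma_k|\le C_1\sqrt{\ell/n}.
$$
For large enough $C_1$, Dudley's and Hoeffding's inequalities give $\mathbb P(E_k^c)\le1/(Kn)$. Condition on $\bigcap_kE_k$. This event has probability at least $1-1/n$, and the samples remain independent.

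**Localization.** By (4), $|\widehat R_k-G_k|\le t$ on $\Theta$. We may assume that $t\le\gamma$. The point $\theta_1=(1-t/\gamma)\theta^\star+(t/\gamma)\theta_0$ lies in $U$ and has $G_k(\theta_1)\le-t$, so it satisfies every robust constraint.

Any robust minimizer $\theta$ therefore has $F(\theta)\le F(\theta^\star)+Lt/\gamma$ and $\max_kG_k(\theta)\le t$. The point $(1-t/\gamma)\theta+(t/\gamma)\theta_0$ is feasible for (1), lies within $t/\gamma$ of $\theta$, and costs at most $F(\theta^\star)+2Lt/\gamma$. The growth condition gives $\theta\in U$. So we may optimize over $U$, with the convex constraint sets $S_k=\{\theta\in U:\widehat R_k(\theta)\le0\}$.

**Three states.** The function $\widehat\sigma_k$ is $L$-Lipschitz, so $|\widehat\sigma_k-\sigma_k|\le C\tau\le\sigma/2$ on $U$. Since $r^2/n$ is small, the upper bound in (4) is attained on $U$. With $Y_k=\xi_k(\theta^\star)/\sigma_k+r$, it follows that
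$$
\sup_U\left|\frac{\sqrt{n_k}(\widehat R_k-G_k)}{\sigma_k}-Y_k\right|\le C\tau\sqrt\ell\le\omega:=C_2(\ell^3/n)^{1/4}.
$$
Define the deterministic set $D_k=\{\theta\in U:\sqrt{n_k}\,G_k(\theta)/\sigma_k\le-2\omega\}$. Each constraint is in one of three states:

- *Loose:* $Y_k<\omega$. Then $S_k\supset D_k$.
- *Neutral:* $\omega\le Y_k<3\omega$. Then $S_k\subset\{G_k\le0\}$.
- *Tight:* $Y_k\ge3\omega$. Then $S_k\subset D_k\subset\{G_k\le0\}$.

Apply the Berry–Esseen theorem to the unconditioned law of $Y_k$. It gives
$$
\mathbb P\{k\text{ is loose}\mid E_k,\ k\text{ is not neutral}\}\le\frac{\alpha+C(\omega+n^{-1/2})}{1-C(\omega+n^{-1/2})}\le q,
$$
provided that the constant in the theorem is large enough.

**Coupling.** Condition further on which constraints are neutral and on their samples. These constraints cannot be violated, and we absorb their sets into the domain.

For each remaining $k$, independently draw $T_k$ from the law of $S_k$ given $E_k$ and the tight state. Draw $T_k'$ from its law given $E_k$ and the loose state, or put $T_k'=T_k$ if that state has probability zero. Then
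$$
\theta_1\in T_k\subset T_k',\qquad T_k\subset\{G_k\le0\}.
$$
Independent coins, selecting $T_k'$ with probability at most $q$, reproduce the conditional law of the sets $S_k$. Given all the pairs, Lemma 2.4 shows that $N(\widehat\theta_n)$ is dominated by $\mathrm{NB}(d,q)$. Averaging completes the proof. ∎

## Appendix E. Proofs of Theorem 3.2 and Corollary 3.3

**Construction.** Choose distinct unit vectors $u_1,\dots,u_m$ in the open positive quadrant of $\mathbb R^2$, ordered by angle. Let $k^+=k+1$ for $k<m$, let $m^+=m-1$, and put $v_k=u_k+u_{k^+}$. No $v_k$ is parallel to any $u_i$. Let $y_k$ solve $u_k^\top y_k=u_{k^+}^\top y_k=1$. Then $u_i^\top y_k<1$ for every other $i$.

Let $\Theta$ be the unit ball of $\mathbb R^3$, and write $\theta=(y,t)$. Take $f=t$ and $Z=(X,X')$. For $\epsilon>0$, use the constraint functions $a_k^\top\theta+X_k$ and $a_k'^\top\theta+X_k'$, where
$$
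a_k=(-\epsilon v_k,-1),\qquad a_k'=\epsilon^{-1}(u_k,-1).
$$
The identity
$$
a_k+\epsilon^2(a_k'+a_{k^+}')=-(1+2\epsilon)(0,0,1) \tag{9}
$$
shows that every feasible point has $t\ge0$. So $\theta^\star=0$ is optimal. Assumption 1 is immediate, and assumption 2 holds with $x_0=(0,0,1)$.

Any multiplier expresses $0\in\mathbb R^2$ as a convex combination of the points $-\epsilon v_k$ and $u_i$. No two of these lie on opposite rays, so the points used are not collinear. The corresponding gradients thus span $\mathbb R^3$. This gives assumption 3, and assumption 4 is vacuous. Each robust constraint equals the population constraint plus a constant of order $O_p(n^{-1/2})$, so continuity of $x(\cdot)$ gives consistency.

**The limiting solution.** Fix a realization of $W=(X,X')$, and put $w=X_I+r$. Almost surely $w\ne0$.

Suppose that $w>0$. Make the constraints with gradients $a_I,a_I',a_{I^+}'$ equalities in (3):
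$$
t=w-\epsilon v_I^\top y,\qquad u_i^\top y=t-\epsilon(X_i'+r)\quad(i=I,I^+).
$$
As $\epsilon\downarrow0$, the solution of this system tends to $(wy_I,w)$. For small $\epsilon$ it satisfies all the other constraints, because $X_k<X_I$ for $k\ne I$ and $u_i^\top y_I<1$ for $i\ne I,I^+$. By (9) it is optimal, so it equals $x(W)$. Hence $a_I'^\top x(W)=-(X_I'+r)$, which is positive when $X_I'<-r$.

Suppose that $w<0$. Take $t=w/2$ and any $y$ with $u_k^\top y<t$ for all $k$. This point is feasible in (3) for small $\epsilon$. So $x(W)$ has $t<0$, and by (9) it strictly violates a population constraint.

By Fatou's lemma, for some $\epsilon>0$ a strict violation occurs with probability at least $\mathbb P\{X_I'<-r\}-\eta$. Proposition 2.1 and the portmanteau theorem prove Theorem 3.2.

**Corollary 3.3.** For (a), take IID standard normal $X_k'$ and put $X_k=(m-1)^{-1/2}\sum_{i\ne k}X_i'$. All correlations are nonnegative, and $I=\arg\min_kX_k'$. Thus $\mathbb P\{X_I'\ge-r\}=(1-\alpha)^m$.

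For (b), take IID standard normal $X_k,X_k''$ and put $X_k'=-\kappa X_k+\sqrt{1-\kappa^2}\,X_k''$. Then $X_I'=-\kappa\max_kX_k+O_p(1)$, and $\max_kX_k/\sqrt{2\log K}\to1$ in probability. ∎

## Appendix F. Proof of Theorem 3.4

**Part (a).** Put $M=\sqrt n\max_k\widehat G_k$ and $M'=\sqrt n\max_k\widehat G_k'$. By Jensen's inequality,
$$
\overline M(\theta):=\mathbb EM(\theta)\ge\sqrt n\max_kG_k(\theta).
$$
For every fixed nonempty compact $D\subset\Theta$, including a singleton, and every $u\in\mathbb R$,
$$
\mathbb E\exp\{u(\min\nolimits_DM-\mathbb E\min\nolimits_DM)\}\le e^{u^2/2}. \tag{10}
$$
Under (B), this is the bounded differences inequality with differences $2/\sqrt n$. Under (G), it is Gaussian concentration for a 1-Lipschitz function of a standard normal vector.

Let $l=\log(4/\delta)$. We give four bounds, each failing with probability at most $e^{-l}$.

*The cost level.* For $s\ge\min_\Theta F$, let $D_s=\{\theta\in\Theta:F(\theta)\le s\}$ and $v(s)=\mathbb E\min_{D_s}M$. Since $v$ is nonincreasing, $\mathcal S=\{s:v(s)>-r+\sqrt{2l}\}$ is an initial interval. The event $\{\widehat s\in\mathcal S\}$ is the increasing union, over $s\in\mathcal S$, of the events
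$$
\{\widehat s\le s\}=\{\min\nolimits_{D_s}M\le-r\}.
$$
By (10), each has probability at most $e^{-l}$, and hence so does their union. Outside this event, either the algorithm stops or
$$
v(\widehat s)\le-r+\sqrt{2l}. \tag{11}
$$

*The second sample.* Condition on a first sample for which step 1 is feasible, and put $D=D_{\widehat s}$. By (10), except with probability $e^{-l}$,
$$
\min\nolimits_DM'\le v(\widehat s)+\sqrt{2l}. \tag{12}
$$

*Near-optimality.* Let $\phi=\beta(M'-\min_DM')$. Contract $D$ by a factor of 2 toward a minimizer of $M'$. Convexity gives $\int_De^{-\phi}\ge2^{-d}\int_De^{-\phi/2}$, so $\mathbb Ee^{\phi(\widetilde\theta)/2}\le2^d$. By Markov's inequality, except with probability $e^{-l}$,
$$
M'(\widetilde\theta)\le\min\nolimits_DM'+2(d\log2+l)/\beta. \tag{13}
$$

*Generalization.* Let $\Delta=\overline M-M'$, and let $\pi$ be the probability measure on $D$ with density proportional to $e^{-\beta\overline M}$. It does not depend on the second sample. The conditional law of $\widetilde\theta$ has density $e^{\beta\Delta}/\pi(e^{\beta\Delta})$ with respect to $\pi$. By Jensen's inequality,
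$$
\mathbb Ee^{\beta\Delta(\widetilde\theta)}=\mathbb E\frac{\pi(e^{2\beta\Delta})}{\pi(e^{\beta\Delta})}\le\iint\mathbb Ee^{2\beta\Delta(\theta)-\beta\Delta(\theta')}\,d\pi(\theta)\,d\pi(\theta')\le e^{9\beta^2/2}.
$$
The last step uses Hölder's inequality with exponents $3/2$ and $3$, followed by (10). So, except with probability $e^{-l}$,
$$
\overline M(\widetilde\theta)\le M'(\widetilde\theta)+9\beta/2+l/\beta. \tag{14}
$$

Combining (11)–(14) and using $\beta^2=d+l$ gives
$$
\sqrt n\max_kG_k(\widetilde\theta)\le\overline M(\widetilde\theta)\le-r+(2\sqrt2+3+9/2)\beta<0.
$$

**Part (b).** Let $\Theta=\{(y,t)\in\mathbb R^{d-1}\times\mathbb R:\|y\|\le2,\ |t|\le1\}$ and $F=t$. Let $Z\sim\mathcal N(z_0,I_{d-1})$, where $\|z_0\|\le1$ and $z_0$ is unknown. Choose finitely many unit vectors $u_k$ with $\max_ku_k^\top y\ge\|y\|/2$ for all $y$, and put $g_k=u_k^\top(y-Z)-t$. This problem has type (G).

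With probability tending to one uniformly in $z_0$, the first sample mean has norm at most 2. For large $n$ we then have $\widehat s=r/\sqrt n$. A feasible point of at most this cost satisfies $\|y-z_0\|\le2r/\sqrt n$. The rule therefore yields an estimator $\widetilde y$ with
$$
\inf_{\|z_0\|\le1}\mathbb P_{z_0}\{2n\|\widetilde y-z_0\|^2\le8r^2\}\ge1-\delta-o(1).
$$
For any estimator of a Gaussian mean from $2n$ observations, the local asymptotic minimax theorem [16, Theorem 8.11], with loss $\mathbf 1\{\|\cdot\|^2>8r^2\}$, bounds the limit superior of the left side by $\mathbb P\{\chi^2_{d-1}\le8r^2\}$. This probability is therefore at least $1-\delta$. ∎
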